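# Sampling log-concave measures with ResNet-like neural networks of almost linear size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the size of a neural network that samples a smooth, strongly log-concave measure on $\mathbb R^d$, given a ReLU network with $N$ parameters that approximates its drift on a ball. Miranda, Schütte, Sommer and Eigel obtained such a sampler from about $d/\varepsilon^2$ copies of the drift network, provided the condition number $\kappa$ is below $\sqrt2$. We show that, for every $\kappa$, a ResNet-like network with $\kappa(\kappa d/\varepsilon)^{o(1)}(N+d)$ parameters suffices. A drift error $\varepsilon$ causes a Wasserstein-2 error $(1+o(1))\varepsilon/m$, where $m$ is the convexity constant, and in high dimension the ball needs radius only about $\sqrt{d/m}$. Both leading constants are optimal. The proof constructs a sampler with subpolynomially many drift evaluations that uses a bounded number of vector registers and does not amplify drift errors.

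## 1 Introduction and scope

Suppose that the gradient of a potential $V$ is well approximated by a small neural network. We ask how much larger a network must be in order to generate samples from $\mathrm d\mu_\infty\propto e^{-V}\mathrm dx$. The question arises, for example, in Bayesian inverse problems, where an expensive gradient is replaced by a surrogate that is reliable only on a bounded set. Unrolling Langevin Monte Carlo (LMC) gives an overhead that is polynomial in the dimension and the accuracy. We show that the overhead can be made smaller than any power of either.

### 1.1 Related work

**Deep neural networks.** Approximation rates of generative networks for general distributions deteriorate with the intrinsic dimension [15]. Emulating a stochastic scheme avoids this when its coefficients have small networks [9].

Miranda, Schütte, Sommer and Eigel [13] applied this principle to LMC. Their main theorem gives a ResNet-like network $\Psi$ with $K$ blocks and step size $h$ such that
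$$\mathcal W_2(\mu_\infty,\mu^\Psi)\le(1-mh)^K\mathcal W_2(\mu_\infty,\mu_0)+\tfrac{7\sqrt2}{6}\tfrac Mm\sqrt{hd}+\tfrac{1-(1-mh)^K}{m}\varepsilon .\tag{1.1}$$
It requires either a global approximation of the drift, or a local one together with $M<\sqrt2\,m$.

**Sampling and Langevin Monte Carlo.** LMC with inexact gradients is analysed in [6]. Obstructions to sampling under weaker, averaged error bounds are given in [3, 7].

With exact gradients, much faster methods are known. Chen, Chewi, Lu and Zhang [4] need $\widetilde O(\kappa d^{1/5})$ queries. OpenAI [14] proved that $d^{o(1)}$ queries suffice for $\kappa\le2$ and total variation error $1/10$. Guo, Yuan, He, Liang, Tao and Chen [8] extended this to $\kappa(d+\kappa+1/\varepsilon)^{o(1)}$ queries under a log-Sobolev inequality.

The last two theorems count exact queries at unrestricted locations. They do not bound the computation between queries, the memory, or the effect of gradient errors, so they give no bound on a network. Our number of drift evaluations has the same form as theirs. What is new is that all these other resources are controlled at the same time, with sharp constants.

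### 1.2 Methodology

We keep the hypothesis on the potential from [13] and assume only local approximability of the drift.

**Assumption 1.1.** $V$ is $m$-strongly convex and $\nabla V$ is $M$-Lipschitz. Its minimizer is $x^*$, and $\kappa=M/m$.

**Assumption 1.2.** We are given a point $x_0$ with $|x_0-x^*|\le\varepsilon/m$, for instance $x^*$ itself. We are also given a ReLU network $\phi$ with $N$ nonzero parameters whose realization satisfies
$$|\nabla V(x)+\mathcal R\phi(x)|\le\varepsilon\qquad\text{whenever }|x-x^*|\le\varrho .$$

Here $|\cdot|$ is the Euclidean norm. Nothing is assumed about the Lipschitz constant of $\mathcal R\phi$ or about its values outside the ball.

We emulate the proximal sampler [5, 10] in place of LMC. Its steps are described by smooth flows driven by smoothed gradients, which we discretize by Picard iteration and collocation [4, 11]. The smoothed gradients are never computed. We only produce Gaussian vectors centred at them, as in [4, 14]. Four further ideas appear in [14]:

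- the use of the probability flow of the conditional measures;
- the tensor bound of Lemma A.1 and its proof by Appell polynomials;
- centring by a measure-preserving flow with skew drift (see also [12]);
- the removal of noise through geometrically decreasing scales.

We use a different centring flow, which yields the telescoping identity (4.3). It writes a noisy smoothed gradient as a *single* smoothed gradient at a smaller scale, with coefficient one, plus a small correction. The resulting recursion is an explicit stochastic Runge–Kutta scheme whose coefficient matrix has small row sums. Stability and locality both follow from this property. No result of [4, 8, 14] is used in the proofs.

### 1.3 Contribution

- The size of the sampling network is reduced to $\kappa(N+d)$ times a subpolynomial factor.
- Local approximation of the drift is shown to suffice for every condition number.
- The sampling error $\varepsilon/m$ and the radius $\sqrt{d/m}$ are attained up to factors arbitrarily close to one, and neither can be lowered.
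- Read as an algorithm, the network samples with $d^{1+o(1)}$ arithmetic operations, $d^{o(1)}$ inexact gradient evaluations and, for each fixed exponent, $O(d)$ memory, at fixed $\kappa$ and $\varepsilon$.

### 1.4 Main result

**Theorem 1.3.** For every $\nu\in(0,1)$ there is a constant $C_\nu$, depending only on $\nu$, with the following property. Let Assumption 1.1 hold, let $0<\varepsilon\le\sqrt{md}$, and put $\Theta=2\kappa\sqrt{md}/\varepsilon$. Let Assumption 1.2 hold with
$$\varrho=(1+\nu)\Big(\sqrt{\tfrac dm}+\tfrac\varepsilon m\Big)+C_\nu\sqrt{\tfrac{\log\Theta}{m}} .$$
Then there is a ResNet-like ReLU network $\Psi$ whose output law satisfies, for every input distribution,
$$\mathcal W_2(\mu_\infty,\mu^\Psi)\le(1+\nu)\frac\varepsilon m .$$
It has state dimension at most $C_\nu d$, at most $C_\nu\kappa\Theta^\nu$ blocks, and at most
$$C_\nu\,\kappa\,\Theta^\nu\,(N+d)$$
nonzero parameters. It depends on $V$ only through $\phi$, $x_0$, $m$ and $M$.

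For $\varepsilon>\sqrt{md}$ the point mass at $x^*$ already meets the error bound. To make (1.1) of order $\varepsilon/m$, one needs $h\lesssim\varepsilon^2/(M^2d)$. At that accuracy the two local results compare as follows, where $L_\phi$ is the depth of $\phi$.

| | [13, Theorem 1.3(ii)] | Theorem 1.3 |
|---|---|---|
| condition number | $\kappa<\sqrt2$ | arbitrary |
| blocks | $\widetilde O(\Theta^2)$ | $C_\nu\kappa\Theta^\nu$ |
| parameters per block | $\widetilde O(N+dL_\phi+d^2)$ | $\max\{N,O(d)\}$ |
| radius (fixed $m,M$) | $O(d\sqrt{\log(d/\varepsilon)})$ | $O_\nu(\sqrt{d+\log\Theta})$ |
| state dimension | $d$ | $C_\nu d$ |

The theorem also covers the global hypothesis $|\nabla V(x)+\mathcal R\phi(x)|\le\varepsilon'(1+|x|)$ of [13, Theorem 1.3(i)]. For $x^*=0$ it suffices that $\varepsilon'=\varepsilon/(1+\varrho)$. This is of order $\varepsilon/\sqrt{d+\log\Theta}$, compared with $\varepsilon/d$ there.

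As an unconditional example, consider Huber regression with design matrix $A$ and an isotropic Gaussian prior. The drift is exactly a ReLU network with $O(d+\mathrm{nnz}(A))$ parameters. At fixed $\kappa$, the posterior therefore has a sampling network of size almost linear in the size of the data.

### 1.5 Structure of the paper

Sections 2 and 3 fix the notation and the architecture. Section 4 introduces the centring flow, and Section 5 turns it into a sampler for conditional measures. Section 6 assembles the network and states the lower bounds. Section 7 concludes. The proofs are in the appendices.

## 2 Definitions and notation

For tensors, $|\cdot|$ is the Frobenius norm. For random tensors, $\|\cdot\|=(\mathbb E|\cdot|^2)^{1/2}$. The letter $G$, with any decoration, denotes a fresh standard Gaussian vector in $\mathbb R^d$. When $\mathcal W_2$ is applied to random vectors, it refers to their laws. Couplings that depend on a parameter are chosen measurably.

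### 2.1 Conditional measures

Except in Proposition 6.2, we use the coordinates $\sqrt M(x-x^*)$, which leave $\Theta$ unchanged. Thus $M=1$, $m=1/\kappa$ and $x^*=0$. Put $g=\nabla V$ and $D(x)=\sqrt d+|x|$. For $0<r\le1$ define
$$\mu_{x,r}(\mathrm du)\propto e^{-V(u)-|u-x|^2/(2r^2)}\mathrm du,\qquad V_r(x)=-\log\mathbb E\,e^{-V(x+rG)},$$
$$g_r(x)=\nabla V_r(x)=\int g\,\mathrm d\mu_{x,r}.$$

The measure $\mu_{x,r}$ is $r^{-2}$-strongly log-concave. By [1], it satisfies $\operatorname{Var}\varphi\le r^2\mathbb E|\nabla\varphi|^2$, and $\log\mathbb Ee^{\varphi-\mathbb E\varphi}\le r^2\operatorname{Lip}(\varphi)^2/2$.

**Lemma 2.1.** Let $u\sim\mu_{x,r}$.

1. $u$ can be coupled with $u'\sim\mu_{x',r}$ so that $|u-u'|\le|x-x'|/(1+mr^2)$ almost surely. In particular, $g_r$ is 1-Lipschitz.
2. $\|u-x\|\le rD(x)$, $\ |g_r(x)-g(x)|\le rD(x)$, and $|g_r(x)|\le2D(x)$.
3. $(1+2mr^2)\,\mathbb E|u|^2\le|x|^2+r^2(1+r^2)d$.

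### 2.2 Neural networks

A fully connected neural network (FCNN) $\psi$ is a finite sequence of affine maps. Its realization $\mathcal R\psi$ composes them, with $\sigma(t)=\max\{t,0\}$ applied entrywise in between. As in [13], we count nonzero weights and biases.

## 3 ResNet-like architectures

**Definition 3.1.** A *ResNet-like network* $\Psi$ with state dimension $Rd$ consists of FCNNs $\psi_1,\dots,\psi_K$ on $\mathbb R^{Rd}$ and independent centred Gaussian vectors $\xi_1,\dots,\xi_K$. It computes
$$v^0=(X_{\rm in},0,\dots,0),\qquad v^k=v^{k-1}+\mathcal R\psi_k(v^{k-1})+\xi_k .$$
The law of the first $d$ coordinates of $v^K$ is $\mu^\Psi$.

This is the recursion of [13, Definition 3.1], which is used there with $R=1$. We view the state as $R$ *registers* $v_1,\dots,v_R\in\mathbb R^d$. A *program* is a fixed list of instructions
$$v_i\leftarrow v_i+a\,v_j,\qquad v_i\leftarrow v_i+a\,g(v_j),\qquad v_i\leftarrow v_i+a\,G ,$$
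with scalars $a$ that do not depend on $V$. The case $i=j$ is allowed, so registers can be cleared. The points at which $g$ is evaluated are the *queries*.

**Proposition 3.2.** A program with $R$ registers and $K$ instructions, run with $-\mathcal R\phi$ in place of $g$, is realized by a ResNet-like network with state dimension $Rd$ and $K$ blocks. Each block has at most $\max\{N,4d\}$ parameters.

For a program with input $u$, the content of any register has a formal expansion
$$a_0u+\sum_jc_j\,g(u_j)+\sum_ib_iG_i ,$$
where the $u_j$ are earlier queries. We call $a_0$ its *slope*, $\sum|c_j|$ its *drift weight*, the last sum its *Gaussian part*, and $(\sum b_i^2)^{1/2}$ its *noise weight*.

**Lemma 3.3.** Suppose all queries have slope 1 and drift weight at most $a<1$, and the output has slope $a_0$ and drift weight $b$. Let $\sup|\tilde g-g|\le\varepsilon$. Run the program with $(u,g)$ and with $(\tilde u,\tilde g)$, using the same Gaussians. Then the outputs satisfy
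$$|\tilde o-o-a_0(\tilde u-u)|\le\frac b{1-a}\big(|\tilde u-u|+\varepsilon\big).$$
If the Gaussian parts of all queries have norm at most $\Gamma$, then all queries of the second run have norm at most $(|\tilde u|+a\varepsilon+\Gamma)/(1-a)$.

## 4 A telescoping centring flow

Fix $x$ and $0<r\le1$. For $0\le\rho\le4/5$ and $z,y\in\mathbb R^d$, put $s=r\sqrt{1-\rho^2}\in[3r/5,r]$ and
$$T_j(\rho,z)=r^{j-2}(\nabla^jV_s)(x+r\rho z),\qquad\pi_\rho(\mathrm dz)=e^{V_r(x)-V_s(x+r\rho z)}\gamma(\mathrm dz),\qquad\Pi_\rho=\pi_\rho\otimes\gamma .$$
Here $\gamma$ is the standard Gaussian measure. Note that $\nabla_zT_j=\rho T_{j+1}$.

By Bayes' rule, $\pi_\rho$ is the law of $z=\rho(u-x)/r+\sqrt{1-\rho^2}\,G$ for $u\sim\mu_{x,r}$, and
$$\operatorname{Law}(u\mid z)=\mu_{x+r\rho z,\,s}.\tag{4.1}$$

The adjoints of $\nabla_z$ and $\nabla_y$ in $L^2(\Pi_\rho)$ are
$$\delta_zv=(z+r^2\rho T_1)\cdot v-\operatorname{div}_zv,\qquad\delta_yv=y\cdot v-\operatorname{div}_yv .$$
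We use three first-order operators:
$$\begin{aligned}\mathcal D&=\partial_\rho-r^2T_1\cdot\nabla_z,\\ \mathcal H&=\delta_y\nabla_z-\delta_z\nabla_y=y\cdot\nabla_z-(z+r^2\rho T_1)\cdot\nabla_y,\\ \mathcal A&=\delta_zT_2\nabla_y-\delta_yT_2\nabla_z=(\delta_zT_2)\cdot\nabla_y-(T_2y)\cdot\nabla_z .\end{aligned}$$
The second-order terms of $\mathcal A$ cancel because $T_2$ is symmetric. Write
$$\omega=(Z,Y)=(rz,ry),\qquad f=rT_1=g_s(x+\rho Z).$$

**Proposition 4.1.**

1. At fixed $\rho$, the flows of $\mathcal H$ and $\mathcal A$ preserve $\Pi_\rho$. For every $\beta$, the flow of $\mathcal D+\beta\mathcal A$, whose time variable is $\rho$, carries $\Pi_\rho$ to $\Pi_{\rho'}$.
2. For $\rho>0$,
$$\mathcal D\omega=(-r^2f,0),\qquad\mathcal H\omega=(Y,-Z-r^2\rho f),\qquad\mathcal A\omega=(-\rho^{-1}\mathcal Hf,\ \mathcal Df).\tag{4.2}$$
3. If $\mathcal P$ is a product of $k\ge0$ factors from $\{\mathcal D,\mathcal H,\mathcal A\}$, then $\|\mathcal P\omega\|+\|\mathcal Pf\|\le C_kD(x)$ under $\Pi_\rho$. The constant depends only on $k$.

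Run the flow of $\mathcal D+\beta\mathcal A$ from $\rho=0$ to $\rho=3/5$. Start at $(Z_0,Y_0)\sim\mathcal N(0,r^2I_{2d})$ and call the endpoint $(Z_1,Y_1)$. Put $X'=x+\frac35Z_1$ and $r'=\frac45r$.

For $\beta>0$, (4.2) gives $(\mathcal D+\beta\mathcal A)(Y/\beta-f)=-\beta\mathcal Af$. Integrating along the flow yields
$$W:=\frac{Y_0}\beta-\beta\int_0^{3/5}\mathcal Af\,\mathrm d\rho\;=\;g_r(x)-g_{r'}(X')+\frac{Y_1}\beta .\tag{4.3}$$
Moreover, $Y_1\sim\mathcal N(0,r^2I)$ is independent of $X'$. Thus $g_{r'}(X')+W$ is exactly Gaussian with mean $g_r(x)$.

## 5 Approximation of the conditional measures by programs

Fix an integer $n\ge4$. From now on, $C$ denotes constants that depend only on $n$, and $\lambda$ is an integer that is sufficiently large in terms of $n$. For $-n<\ell\le n^2+n$ put
$$\Lambda=\lambda^{n^2},\qquad\alpha_\ell=\lambda^{-\ell-n},\qquad\chi_\ell=\lambda^{-n^3-3n\ell},\qquad\beta_\ell=\frac{\chi_\ell}{\lambda^3\Lambda}.$$
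All radii satisfy $0<r\le\lambda^{-3n^3}$. For $1\le\ell\le n^2+n$ we then have
$$r^2\le\chi_\ell,\qquad\chi_\ell\Lambda^n\le\lambda^{-1},\qquad\chi_\ell/\beta_{\ell-n}=\lambda^{3-2n^2}\le\alpha_\ell/\lambda .\tag{5.1}$$

### 5.1 Discretization with exact smoothed gradients

A *formula* is a finite nested expression
$$\Phi=aZ+bY+\sum_jc_j\,g_{s_j}(x+\Phi_j),\qquad s_j\in[3r/5,r],$$
where the $\Phi_j$ are formulas and the sum may be empty. The scalars do not depend on $V$, $x$ or $d$. The terms $g_{s_j}(x+\Phi_j)$ are the *top gates*, with *centres* $x+\Phi_j$. The *gates* of $\Phi$ are the top gates of $\Phi$ and of all nested formulas, counted with multiplicity.

Given $\ell$, a formula is *tame* if its nesting depth is at most $C$, and it and all nested formulas satisfy $|a|+|b|\le C$ and $\sum|c_j|\le C\chi_\ell$. A *gate sum of weight $w$* is a formula with $a=b=0$, $\sum|c_j|\le Cw$, and all $\Phi_j$ tame.

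**Proposition 5.1.** Let $1\le\ell\le n^2+n$ and $\beta\in\{0,\beta_\ell\}$. There is a gate sum $\Phi_X$ of weight $\chi_\ell$ and, if $\beta\neq0$, a gate sum $\Phi_W$ of weight $(\lambda\Lambda)^{-1}$, such that
$$\big\|X'-x-\tfrac35Z_0-\Phi_X\big\|\le C\lambda^{-n^4-1}D(x),\qquad\big\|W-Y_0/\beta-\Phi_W\big\|\le C\lambda^{-n^4-1}D(x).$$
Both are evaluated at $(Z_0,Y_0)$. Each has at most $C\lambda$ top gates and $C\lambda^{n+1}$ gates. If $\beta=0$, the top coefficients of $\Phi_X$ have absolute sum $(3r/5)^2$.

### 5.2 Recursive implementation

**Proposition 5.2.** For $-n<\ell\le n^2$ there is a program $\mathsf M_{\ell,r}$, with at most $C$ registers and $\lambda^{2(\ell+n)}$ instructions, such that:

1. For every $x$,
$$\mathcal W_2\big(\mathsf M_{\ell,r}(x+\alpha_\ell rG),\ g_r(x)+(3r/\beta_\ell)G'\big)\le\Lambda^{-\ell}D(x).$$
2. All queries have slope 1, drift weight at most $C\lambda^{-2}$, and noise weight at most $Cr$.
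3. The output has slope 0, drift weight at most $1+1/\lambda$, and noise weight at most $Cr/\beta_\ell$.

**Proposition 5.3.** There is a program $\mathsf S_r$, with at most $C$ registers and $\lambda^{2n^2+4n}$ instructions, such that
$$\mathcal W_2(\mathsf S_r(x),\mu_{x,r})\le\lambda^{-n^4}D(x)\qquad\text{for every }x.$$
Its queries satisfy Proposition 5.2(2). Its output has slope 1 and drift weight at most $(1+1/\lambda)r^2$.

The last property says that $\mathsf S_r$ is essentially no more sensitive to drift errors than one LMC step of size $r^2$.

## 6 Sampling under local error constraints

The network of Theorem 1.3 overwrites its input by $x_0$. It then iterates $x_{k+1}=\mathsf S_r(x_k+rG_k)$ with $-\mathcal R\phi$ in place of $g$, and truncates the final iterate. We compare it with the exact proximal chain
$$\bar x_0=0,\qquad\bar x_{k+1}\sim\mu_{\bar x_k+rG_k,\,r}.$$

**Lemma 6.1.** Let $S=\sqrt{d/m}$. For all $k$ and $t>0$,
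$$\mathcal W_2(\bar x_k,\mu_\infty)\le(1+mr^2)^{-k}S,\qquad\mathbb P\big(|\bar x_k|>(1+r)S+t/\sqrt m\big)\le e^{-t^2/8}.$$

Together with Lemma 3.3, this keeps all queries inside the ball with high probability. The drift network therefore needs no modification outside the ball, which is the step that required $\kappa<\sqrt2$ in [13].

For the lower bounds, a *construction* is any rule that assigns a probability measure to the data $(\phi,x_0,d,m,M,\varepsilon,\varrho)$.

**Proposition 6.2 (Optimality).**

1. Every construction has $\mathcal W_2$ error at least $\varepsilon/m$ for some instance of Assumptions 1.1 and 1.2, even if $\varrho=\infty$.
2. If $\varrho=(1-\tau)\sqrt{d/m}$ with $0<\tau<1$, every construction has error at least $\frac\tau{16}\min\{\kappa-1,4\}\sqrt{d/m}$ for some instance, even if $\varepsilon=0$.
3. There is a target whose drift is represented exactly with $5d$ parameters, for which every ResNet-like network with standard normal input and error at most $\frac12\sqrt{d/m}$ has at least $3d/4$ parameters.

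## 7 Conclusion

For smooth strongly log-concave targets, a sampling network needs to be larger than a local drift network only by the condition number and a subpolynomial factor. The error constant and the radius are optimal, and so is the exponent of the size when $N=O(d)$.

The result concerns expressivity. The constants $C_\nu$ are very large, the state is wider than in [13] by such a constant, and we make no practical claim. We also do not claim that the linear factor $\kappa$ is optimal.

## A Proofs of main results

### A.1 Preliminaries

*Proof of Lemma 2.1.* Drive the Langevin diffusions for $\mu_{x,r}$ and $\mu_{x',r}$ by the same Brownian motion from the same point. Their distance $e$ satisfies
$$\dot e\le-(m+r^{-2})e+r^{-2}|x-x'|.$$
Any weak limit point of their joint law as time tends to infinity gives (1).

Integration by parts shows that, for every fixed $a$,
$$\mathbb E\big[(u-a)\cdot(r^2g(u)+u-x)\big]=r^2d .$$
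With $a=x$, monotonicity of $g$ gives $\|u-x\|^2\le r^2d+r^2|g(x)|\,\|u-x\|$. Since $|g(x)|\le|x|$ and $g$ is 1-Lipschitz, (2) follows.

With $a=\mathbb Eu$ we get $r^2d\le(1+r^2)\|u-\mathbb Eu\|^2$, and hence $\|u-x\|^2\ge r^2(1-r^2)d$. With $a=0$ we get
$$2r^2d\ge(1+2mr^2)\|u\|^2-|x|^2+\|u-x\|^2 .$$
These two bounds give (3). ∎

### A.2 ResNet-like architectures

*Proof of Proposition 3.2.* The first instruction uses $t=\sigma(t)-\sigma(-t)$ and has $4d$ weights. The second is $\phi$ with its last layer multiplied by $-a$, padded with zeros. The third is the zero network, with $\xi_k$ equal to $aG$ in register $i$. In the first two cases $\xi_k=0$. ∎

*Proof of Lemma 3.3.* Let $e$ be the largest distance between corresponding queries. Then $|\tilde g(\tilde u_j)-g(u_j)|\le e+\varepsilon$, so $e\le|\tilde u-u|+a(e+\varepsilon)$. Hence $e+\varepsilon\le(|\tilde u-u|+\varepsilon)/(1-a)$, which gives the first claim.

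Since $|\tilde g(v)|\le|v|+\varepsilon$, the largest query norm $q$ satisfies $q\le|\tilde u|+a(q+\varepsilon)+\Gamma$. This gives the second. ∎

### A.3 The centring flow

**Lemma A.1** (cf. [14]). For $1\le q<j$, view $r^{j-2}\nabla^jV_r(x)$ as a linear map from $(\mathbb R^d)^{\otimes q}$ to $(\mathbb R^d)^{\otimes(j-q)}$. Its operator norm is bounded by a constant that depends only on $j$.

*Proof.* Let $\xi=(u-x)/r$ with $u\sim\mu_{x,r}$. Its law has Poincaré constant at most 1. The map $F(\xi)=g(x+r\xi)/r$ is 1-Lipschitz. With $e_a=e^{a\cdot\xi}/\mathbb Ee^{a\cdot\xi}$ we have
$$\bar F(a):=\mathbb E[Fe_a]=g_r(x+ra)/r .$$
Expand
$$e_a=\sum_pP_p[a^{\otimes p}],\qquad(F-\bar F(a))e_a=\sum_pQ_p[a^{\otimes p}],$$
with coefficients symmetric in the indices paired with $a$. Then $P_0=1$, $\mathbb EP_p=0$ for $p\ge1$, and $\mathbb EQ_p=0$ for all $p$.

Let $A$ and $B$ be constant tensors with the symmetries of $P_p$ and $Q_p$. Subscripts denote slices, and $Q_{-1}=0$. From $\partial_{\xi_k}e_a=a_ke_a$ we obtain
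$$\partial_k\langle P_p,A\rangle=\langle P_{p-1},A_k\rangle,\qquad\partial_k\langle Q_p,B\rangle=\sum_i\partial_kF_i\,\langle P_p,B_i\rangle+\langle Q_{p-1},B_{\cdot k}\rangle .$$
The Poincaré inequality and induction give $\|\langle P_p,A\rangle\|\le|A|$ and $\|\langle Q_p,B\rangle\|\le(p+1)|B|$.

Now use the identity
$$\bar F(a+b)-\bar F(a)=\frac{\mathbb E[(F-\bar F(a))e_ae_b]}{\mathbb E[e_ae_b]} .$$
View each Taylor coefficient as an operator from the indices paired with $b$ to the remaining indices. The coefficients of the numerator and denominator are $\mathbb E[Q_p\otimes P_q]$ and $\mathbb E[P_p\otimes P_q]$. By Cauchy–Schwarz, their norms are at most $p+1$ and $1$.

The denominator has constant term 1. So each coefficient of the quotient is a fixed finite combination of tensor products of these operators, symmetrized on each side. Its norm is therefore bounded in terms of $p$ and $q$ alone. For $q\ge1$ this coefficient equals $r^{p+q-1}\nabla^{p+q+1}V_r(x)/(p!\,q!)$. ∎

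*Proof of Proposition 4.1.* By Lemma A.1, all fields below are smooth with polynomially growing derivatives, which justifies the integrations by parts. For fixed $d$, the three vector fields grow at most linearly, so their flows exist globally.

**Step 1: parts (1) and (2).** We have $\partial_{s^2}V_s=\frac12(\Delta V_s-|\nabla V_s|^2)$ and $\partial_\rho s^2=-2r^2\rho$. Hence
$$\partial_\rho[V_s(x+r\rho z)]=r^2\delta_zT_1 .$$
Equivalently, $\partial_\rho\pi_\rho=r^2\operatorname{div}(\pi_\rho T_1)$, which is the continuity equation for $\mathcal D$. Moreover, $\mathcal Hv$ and $\mathcal Av$ have $\Pi_\rho$-mean zero, being sums of terms in the ranges of $\delta_z$ and $\delta_y$. This proves (1).

Differentiating the equation for $V_s$ $j$ times gives
$$\mathcal DT_j=\delta_zT_{j+1}+r^2\rho\sum_{\emptyset\ne E\subsetneq\{1,\dots,j\}}\ \sum_k\,(T_{|E|+1})_{E,k}\,(T_{j-|E|+1})_{E^c,k}.\tag{A.1}$$
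Here $E$ and $E^c$ indicate which of the $j$ free indices each factor carries. The two omitted Leibniz terms each equal $r^2\rho T_{j+1}T_1$. One is part of $\delta_zT_{j+1}$, and the other cancels the transport term of $\mathcal D$.

From the definitions and (A.1) with $j=1$,
$$\begin{gathered}\mathcal Dz=-r^2T_1,\qquad\mathcal Hz=y,\qquad\mathcal Az=-T_2y,\\ \mathcal DT_1=\delta_zT_2=\mathcal Ay,\qquad\mathcal HT_1=\rho T_2y,\qquad\mathcal AT_1=-\rho T_2^2y .\end{gathered}\tag{A.2}$$
Together with $\mathcal Dy=0$ and $\mathcal Hy=-z-r^2\rho T_1$, this gives (2).

**Step 2: a class of bounded operators.** Call the following operations on tensor fields *elementary*:

- $\nabla_z$ and $\nabla_y$, which add an index;
- $\delta_z$ and $\delta_y$, which remove one;
- permutations of indices, and multiplication by $-1$, $\rho$ or $r^2$;
- contraction of $q$ indices of the field with $q$ indices of $T_j$, where $1\le q<j$.

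Finite sums of products of elementary operations are *admissible*. In particular, $\mathcal H$ and $\mathcal A$ are admissible.

Each elementary operation maps the Sobolev space $H^{k+1}(\Pi_\rho)$ to $H^k(\Pi_\rho)$, with a bound independent of $d,V,x,r,\rho$. For contractions this follows from the Leibniz rule, $\nabla_zT_j=\rho T_{j+1}$, and Lemma A.1 at radius $s\ge3r/5$.

For $\delta_z$, put $B=I+r^2\rho^2T_2$. The commutation rule $\partial_{z_i}\delta_zv=\delta_z\partial_{z_i}v+(Bv)_i$ gives
$$\|\delta_zv\|^2=\mathbb E[v\cdot Bv]+\mathbb E\sum_{i,k}\partial_{z_i}v_k\,\partial_{z_k}v_i\le2\|v\|^2+\|\nabla_zv\|^2 .$$
Higher derivatives follow by induction from the same rule. For $\delta_y$ the argument is the same with $B=I$.

**Step 3: commutators with $\mathcal D$ are admissible.** By the product rule for commutators, it suffices to treat elementary operations. The operator $\mathcal D$ commutes with $\nabla_y$ and $\delta_y$, and $[\mathcal D,\rho]=1$. Further,
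$$[\mathcal D,\nabla_z]=r^2\rho\,T_2\nabla_z,\qquad[\mathcal D,\delta_z]=r^2\rho\,\delta_zT_2 ,$$
where the right sides are compositions of operators. The first identity is immediate. The second follows from the first by differentiating $\int w\,\delta_zv\,\mathrm d\Pi_\rho=\int\nabla_zw\cdot v\,\mathrm d\Pi_\rho$ in $\rho$ and using $\frac{\mathrm d}{\mathrm d\rho}\int w\,\mathrm d\Pi_\rho=\int\mathcal Dw\,\mathrm d\Pi_\rho$.

It remains to treat contraction with $\mathcal DT_j$. Let $I$ be the set of contracted indices and $O$ the set of free ones; both are nonempty. For the first term in (A.1), with summation over $k$ and $I$,
$$(\delta_{z_k}T_{k,I,O})\,v_I=\delta_{z_k}(T_{k,I,O}\,v_I)+T_{k,I,O}\,\partial_{z_k}v_I ,$$
which is admissible.

In a product term of (A.1), the sets $E,E^c,I,O$ are all nonempty. After exchanging the two factors if necessary, we may assume $E\cap I\ne\emptyset$ and $E^c\cap O\ne\emptyset$. Contract first with the factor carrying $E$, leaving $k$ free. Then contract with the other factor over $k$ and $E^c\cap I$. Both contractions are elementary.

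**Step 4: part (3).** Call a field *regular* if it equals $\mathcal Qy$ for an admissible $\mathcal Q$. Since $\mathcal Dy=0$, Step 3 shows that $\mathcal D$, $\mathcal H$ and $\mathcal A$ preserve regularity. The resulting expressions do not depend on $d$, $V$ or $x$. Since $\|y\|_{H^k}\le\sqrt{2d}$, Step 2 bounds each of them by a constant times $\sqrt d$.

By (A.2), each of $\mathcal Pz$, $\mathcal Py$ and $\mathcal PT_1$ is regular, or equals $z$, $T_1$ or $-r^2T_1$. Finally, Lemma 2.1 and the description of $\pi_\rho$ before (4.1) give $\|Z\|\le2rD(x)$ and $\|f\|\le4D(x)$. ∎

### A.4 Discretization

Split $[0,\tau]$, with $\tau\le1$, into $P$ equal cells, and place $q$ Gauss–Legendre nodes $t_i$ in each. Let $w_i(t)$ be the integral over $[0,t]$ of the piecewise Lagrange basis function of $t_i$. Then $\sum|w_i(t)|\le C_q\tau$, and the numbers $w_i(\tau)$ are positive with sum $\tau$. For a smooth random curve $v$, Taylor's formula gives
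$$\Big\|\int_0^tv-\sum_iw_i(t)v(t_i)\Big\|\le C_q(\tau/P)^q\sup_{t'}\|v^{(q)}(t')\| .\tag{A.3}$$

**Lemma A.2.** Let $\omega(t)$ be a smooth random curve with $\|\omega^{(j)}(t)\|\le C_jD$ for all $j\ge1$. Let $b_i$ be $L$-Lipschitz maps with $L\tau\le1$ and $\|b_i(\omega(t_i))-\dot\omega(t_i)\|\le\epsilon D$. Define
$$\omega^0(t)=\omega(0),\qquad\omega^{p+1}(t)=\omega(0)+\sum_iw_i(t)\,b_i(\omega^p(t_i)).$$
Then, with a constant $C'$ depending only on $p$, $q$ and the $C_j$,
$$\sup_t\|\omega^p(t)-\omega(t)\|\le C'\big((L\tau)^p+\epsilon+(\tau/P)^q\big)D .$$

*Proof.* Call the left side $e_p$. Then $e_0\le C_1D$, and (A.3) gives $e_{p+1}\le C'(L\tau e_p+\epsilon D+(\tau/P)^qD)$. ∎

We also use one-sided finite differences. There are numbers $\gamma_0,\dots,\gamma_q$, depending only on $q$, such that
$$\Big\|\dot v(0)-\theta^{-1}\sum_{i=0}^q\gamma_i\,v(i\theta)\Big\|\le C_q\theta^q\sup_t\|v^{(q+1)}(t)\| .\tag{A.4}$$

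*Proof of Proposition 5.1.* Write $\chi=\chi_\ell$. We use three elementary facts about formulas:

- A tame formula is $C$-Lipschitz in $\omega$, and a gate sum of weight $w$ is $Cw$-Lipschitz.
- Substituting tame formulas for $Z$ and $Y$ preserves tameness and weights, with larger constants. We nest only boundedly many substitutions.
- Substituting formulas with at most $k_2$ gates into one with $k_1$ gates gives at most $k_1+2(k_1+1)k_2$ gates.

Say that a field is *computable with weight $w$ at $\rho$* if the following holds for every fixed $k$. Some gate sum of weight $w$, with at most $C$ gates, approximates the field in $L^2(\Pi_\rho)$ within $C\lambda^{-k}D(x)$. The constants may depend on $k$, which will be chosen in terms of $n$.

Along each flow below, Proposition 4.1 identifies the law at every time. It also supplies the derivative bounds needed in Lemma A.2, (A.3) and (A.4).

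**Step 1: $\mathcal Df$ and $\mathcal Hf$ are computable with weight $\lambda$ at every $\rho\in(0,3/5]$.** By (4.2), the components of $\mathcal D\omega$ and $\mathcal H\omega$ are tame formulas, because $r^2\le\chi$. Apply Lemma A.2 to their flows with $\tau=q/\lambda\le1/5$, $P=1$ and $\epsilon=0$. The iterates are tame and have boundedly many gates.

Insert them into $f$ and apply (A.4) with $\theta=1/\lambda$. The result is a gate sum of weight $\lambda$, with error at most $C\lambda(\lambda^{-p}+\lambda^{-q})D(x)$. Take $p=q=k+1$.

By (4.2), it follows that $\mathcal A\omega$ is computable with weight $\lambda^2$ whenever $1/(C\lambda)\le\rho\le3/5$.

**Step 2: at these $\rho$, $\mathcal Af$ is computable with weight $\lambda^2/\chi$.** Put $\theta=\chi/\lambda^2$. Apply Lemma A.2 to the flow of $\mathcal A$, with $\tau=q\theta$, $P=1$, and the $b_i$ from Step 1. The increments are gate sums of weight $\theta\lambda^2=\chi$. Hence the iterates are tame, and $L\tau\le C\chi\le1/\lambda$.

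Insert the iterates into $f$ and apply (A.4). Errors are amplified by at most $C/\theta\le\lambda^C$. This is compensated by increasing $p$, $q$ and the accuracy in Step 1.

**Step 3: the main flow.** Apply Lemma A.2 to $\mathcal D+\beta\mathcal A$ with $\tau=3/5$, $P=\lambda$, $q=n^4+1$ and $p=n$. All nodes satisfy $t_i\ge1/(C\lambda)$. At the nodes, the vector field is computable with weight $r^2+\beta\lambda^2\le2\chi$; we use $k=n^4+1$.

Thus $\omega^n(t)-\omega(0)$ is a pair of gate sums of weight $\chi$, with at most $C\lambda$ top gates and $C\lambda^n$ gates. Since $\chi^n\le\lambda^{-n^4-1}$, the error of $\omega^n$ is at most $C\lambda^{-n^4-1}D(x)$.

Let $\Phi_X$ be $3/5$ times the $Z$-component of $\omega^n(3/5)-\omega(0)$. If $\beta=0$, its top coefficients are $-\frac35r^2w_i(3/5)$, with absolute sum $(3r/5)^2$.

If $\beta\neq0$, let $F_i$ be the approximation of $\mathcal Af$ at $t_i$ from Step 2, and put
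$$\Phi_W=-\beta\sum_iw_i(3/5)\,F_i(\omega^n(t_i)).$$
Its weight is $\beta\lambda^2/\chi=(\lambda\Lambda)^{-1}$, and its gate counts are as claimed. Each $\beta F_i$ is $C$-Lipschitz, so the error bound follows from (A.3) and the errors of $F_i$ and $\omega^n$. ∎

### A.5 Recursive implementation

We use the classical splitting of a Gaussian observation. If $u\sim\mathcal N(x,\tau^2I)$ and $b>0$, then $u+bG$ and $u-(\tau^2/b)G$, formed with the same $G$, are independent Gaussians with mean $x$. Their precisions (inverse variances) add up to $\tau^{-2}$.

By repeating this, a program can produce independent *copies of $x$* one at a time, without knowing $x$ and with boundedly many registers. Any prescribed precisions with sum below $\tau^{-2}$ are possible. Each copy has slope 1 and noise weight at most its standard deviation.

*Proof of Proposition 5.2.* For $\ell\le0$, return $g(u)+(3r/\beta_\ell)G$. By Lemma 2.1 the error is at most $2rD(x)\le\Lambda^{-\ell}D(x)$. The other claims are clear.

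Let $\ell\ge1$ and $\beta=\beta_\ell$, and assume the result at all lower levels and all radii. There are at most $n^2+n$ levels, so constants may grow from one level to the next. By Lemma 3.3, the lower-level programs are 2-Lipschitz in their input when the Gaussians are fixed.

**Step 1: construction of one stage.** A stage receives $u\sim\mathcal N(x,\alpha_\ell^2r^2I)$. It splits off a copy $U$ of $x$ with standard deviation $3r/5$, and draws $Y_0=rG$. Put $Z_0=\frac53(U-x)$. The program does not know $Z_0$, but $(Z_0,Y_0)$ has the law required in Proposition 5.1.

Every centre in $\Phi_X$ and $\Phi_W$ now has the form
$$(1-a)x+aU+bY_0+\sum_jc_j\,(\text{gate}_j),\qquad|a|+|b|\le C,\quad\sum_j|c_j|\le C\chi_\ell .\tag{A.5}$$

Assign level $\ell-1$ to the top gates of $\Phi_W$, and level $\ell-n$ to all other gates. For a gate of level $\ell'$ and radius $s$, call $(3s/\beta_{\ell'})^2$ its *nominal variance*. For a linear combination, nominal variances are added as for independent Gaussians, with $U$ and $Y_0$ regarded as fixed.

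Evaluate each gate recursively, depth first, as follows.

1. Form (A.5), with the nested gates replaced by their computed values. Replace $x$ by a new copy with standard deviation $c\,\alpha_{\ell'}r$, where $c=c(n)>0$ is small.
2. Add independent Gaussian noise to bring the nominal variance up to $(\alpha_{\ell'}s)^2$.
3. Apply $\mathsf M_{\ell',s}$.

The second operation is possible. For small $c$, the copy contributes standard deviation at most $\alpha_{\ell'}r/4$. By (5.1), the nested gates contribute at most $C\chi_\ell r/\beta_{\ell-n}\le\alpha_\ell r/4$. Finally, $\alpha_\ell\le\alpha_{\ell'}$ and $s\ge3r/5$.

All copies can be split off, because their total precision is at most
$$Cr^{-2}\big(1+\lambda\alpha_{\ell-1}^{-2}+\lambda^{n+1}\alpha_{\ell-n}^{-2}\big)\le C\lambda^{-1}(\alpha_\ell r)^{-2}.$$

The stage has two outputs:

- $u'$ is the computed value of $U+\Phi_X$, with its nominal variance brought up to $(\alpha_\ell r')^2$.
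- $w$ is the computed value of $Y_0/\beta+\Phi_W$, with its nominal variance brought up to $(r/\beta)^2$.

The first is possible by (5.1). The second is possible because $C(\lambda\Lambda)^{-1}/\beta_{\ell-1}\le1/\beta$.

**Step 2: error of one stage.** Condition on $(U,Y_0)$, and put $\bar D=D(x)+|U|+|Y_0|$. The exact centres are now deterministic. By Lemma 2.1(2) and the bounded depth, $D\le C\bar D$ at each of them. Disjoint subtrees use independent randomness, so couplings for them can be combined as a product.

Let $e$ be the $\mathcal W_2$ distance between a computed gate of level $\ell'$ and the Gaussian with its exact value as mean and its nominal variance. Let $e_j$ be the same quantity for the gates in its centre. The induction hypothesis and the Lipschitz bound give
$$e\le C\Lambda^{-\ell'}\bar D+2\sum_j|c_j|\,e_j .$$
By induction on the depth and (5.1), $e\le C\Lambda^{-\ell'}\bar D$ for every gate.

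The conditional error of the pair $(u',w)$ is therefore at most
$$C\big(\chi_\ell\Lambda^{n-\ell}+(\lambda\Lambda)^{-1}\Lambda^{1-\ell}\big)\bar D\le C\lambda^{-1}\Lambda^{-\ell}\bar D .$$
Remove the conditioning, using $\|\bar D\|\le CD(x)$. Proposition 5.1 and (4.3) then give
$$\mathcal W_2\Big((u',w),\ \big(X'+\alpha_\ell r'G',\ g_r(x)-g_{r'}(X')+\sqrt2\,(r/\beta)G''\big)\Big)\le C\lambda^{-1}\Lambda^{-\ell}D(x),\tag{A.6}$$
where $X'$, $G'$ and $G''$ are independent.

**Step 3: weights in one stage.** By (A.5), (5.1) and the induction hypothesis, $u'$ and all computed centres have slope 1, drift weight at most $C\chi_\ell$, and noise weight at most $Cr$. Hence all queries of the stage satisfy (2).

The output $w$ has slope 0, drift weight at most $C/(\lambda\Lambda)$, and noise weight at most $Cr/\beta$. By Lemma 3.3, the map $(u,v)\mapsto(u',v+w)$ is $(1+1/\lambda)$-Lipschitz when the Gaussians are fixed.

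**Step 4: telescoping.** Let $r_j=(4/5)^jr$, and choose $J\le C\log\lambda$ with $(4/5)^J\le\lambda^{-n^4-1}$. Starting from $(u_0,v_0)=(u,0)$, run the stages at radii $r_0,\dots,r_{J-1}$, accumulating the outputs $w$ in $v$.

For comparison, let $X_0=x$, and let $X_{j+1}$ arise from $X_j$ at radius $r_j$ as $X'$ arises from $x$. Since $\|X_{j+1}-X_j\|\le2r_j\|D(X_j)\|$, we have $\|D(X_j)\|\le CD(x)$ for all $j$. Put
$$\bar u_j=X_j+\alpha_\ell r_jG_j',\qquad\bar v_j=g_r(x)-g_{r_j}(X_j)+\sum_{i<j}\sqrt2\,(r_i/\beta)G_i'' .$$

Given $(X_j,\bar v_j)$, the vector $\bar u_j$ has exactly the input law of stage $j$, so (A.6) applies conditionally. Together with Step 3, the distances $e_j=\mathcal W_2((u_j,v_j),(\bar u_j,\bar v_j))$ satisfy
$$e_0=0,\qquad e_{j+1}\le(1+1/\lambda)e_j+C\lambda^{-1}\Lambda^{-\ell}D(x).$$
Thus $e_J\le CJ\lambda^{-1}\Lambda^{-\ell}D(x)$.

The Gaussian sum in $\bar v_J$ has variance at most $\frac{50}9(r/\beta)^2$. The program returns $v_J+g(u_J)$, plus independent noise that brings this variance up to $(3r/\beta)^2$. By Lemma 2.1, $\|g(\bar u_J)-g_{r_J}(X_J)\|\le Cr_JD(x)$. The total error is therefore at most
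$$2e_J+Cr_JD(x)\le\Lambda^{-\ell}D(x),$$
which proves (1).

**Step 5: weights and resources.** Summing Step 3 over the stages gives (2) and (3). Here we use $\sum r_j\le5r$, $CJ\chi_\ell\le\lambda^{-2}$ and $CJ/(\lambda\Lambda)\le1/\lambda$.

The number of instructions is at most
$$CJ\big(\lambda\cdot\lambda^{2(\ell-1+n)}+\lambda^{n+1}\lambda^{2\ell}\big)\le\lambda^{2(\ell+n)} .$$

The depth-first evaluation stores $U$, $Y_0$, $v$, the two outputs, the unsplit remainder of $u$, and one partial sum per nesting depth. Only one lower-level program is called at a time, and registers are cleared and reused. So $C$ registers suffice. ∎

*Proof of Proposition 5.3.* Take $\ell=n^2+n$ and $\beta=0$. Add $\alpha_\ell rG$ to the input, run the $J$ stages above without $\Phi_W$ and $w$, and return $u_J$.

All gates have level $\ell-n=n^2$, so Proposition 5.2 provides their programs. Steps 1–5 apply to the first output alone. The error per stage is now $C\lambda^{-n^4-1}D(x)$, dominated by Proposition 5.1.

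By (4.1), $\mu_{x,r}$ is the mixture of the measures $\mu_{X_J,r_J}$. Lemma 2.1(2) then gives $\mathcal W_2(\bar u_J,\mu_{x,r})\le Cr_JD(x)$. The total error is at most $CJ\lambda^{-n^4-1}D(x)\le\lambda^{-n^4}D(x)$.

Finally, the drift weight of $u_J$ is at most
$$(1+1/\lambda)\sum_j(3r_j/5)^2\le(1+1/\lambda)r^2 .\qquad∎$$

### A.6 Sampling under local error constraints

*Proof of Lemma 6.1.* Put $c=(1+mr^2)^{-1}$. The transition kernel $\mathsf P$ preserves $\mu_\infty$ by Bayes' rule. By Lemma 2.1(1), it contracts $\mathcal W_2$ and Lipschitz constants by the factor $c$. Integration by parts gives $\int|x|^2\mathrm d\mu_\infty\le d/m$. This proves the first claim.

Lemma 2.1(3) gives
$$(1+2mr^2)\|\bar x_{k+1}\|^2\le\|\bar x_k\|^2+r^2(2+r^2)d ,$$
so $\|\bar x_k\|^2\le(1+r^2/2)S^2$ for all $k$.

Applying the concentration bound of Section 2.1 to both halves of a step gives $\log\mathsf Pe^\varphi\le\mathsf P\varphi+r^2\operatorname{Lip}(\varphi)^2$. Iterating with $\varphi=a|\cdot|$ yields
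$$\log\mathbb Ee^{a(|\bar x_k|-\mathbb E|\bar x_k|)}\le\frac{a^2r^2}{1-c^2}\le\frac{2a^2}m .$$
Chernoff's bound proves the second claim. ∎

*Proof of Theorem 1.3.* **Step 1: parameters and size.** Put
$$n=\lceil140/\nu\rceil,\qquad\lambda=\max\{\lambda_0,\lceil\Theta^{20/n^4}\rceil\},\qquad r=\lambda^{-3n^3},\qquad k_*=\lceil2\kappa r^{-2}\log(\lambda\Theta)\rceil .$$
Here $\lambda_0=\lambda_0(n)$ is a sufficiently large integer. The constants $C$ do not depend on $\lambda_0$.

With $S=\sqrt{d/m}$, we have $S/\Theta\le\varepsilon/m\le S$ and $\kappa\le\Theta\le\lambda^{n^4/20}$. Hence $k_*\le\lambda^{n^4/8}$, and
$$k_*\lambda^{-n^4}\le(\lambda\Theta)^{-2},\qquad(1+mr^2)^{-k_*}\le(\lambda\Theta)^{-1}.\tag{A.7}$$

The network first writes $x_0$ into the first register, using $O(d)$ parameters. It then performs $k_*$ steps of the iteration in Section 6. Finally, it applies Lemma B.1, centred at $x_0$, with $b=2\varrho_0$ and $\varrho_0$ as defined in Step 3.

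The number of blocks is at most
$$Ck_*\lambda^{2n^2+4n}\le\kappa\lambda^{7n^3}\le C_\nu\kappa\Theta^\nu .$$
Proposition 3.2 and Lemma B.1 give the state dimension and the parameter count.

All queries and iterates have slope 1, so the iteration commutes with translations and does not need to know $x^*$. Undoing the normalization $M=1$ only changes scalar coefficients.

**Step 2: coupling.** Let $\tilde g=-\mathcal R\phi$ on the ball of radius $\varrho$, and $\tilde g=g$ outside it. Then $\sup|\tilde g-g|\le\varepsilon$. Let $x_k$ be the iteration run with $\tilde g$, and put $y_k=x_k+rG_k$. Use the same $G_k$ in the exact chain $\bar x_k$.

In each step we make three comparisons.

- Run $\mathsf S_r(y_k)$ with $\tilde g$ and with $g$, on the same Gaussians. By Lemma 3.3 and Proposition 5.3, the outputs differ by at most $(1+3/\lambda)r^2\varepsilon$.
- Couple the second output optimally with a draw from $\mu_{y_k,r}$. Their distance $\eta_k$ satisfies $\|\eta_k\|\le\lambda^{-n^4}\|D(y_k)\|$.
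- Couple that draw with $\bar x_{k+1}$ by Lemma 2.1(1).

Almost surely, this gives
$$|x_{k+1}-\bar x_{k+1}|\le\frac{|x_k-\bar x_k|}{1+mr^2}+(1+3/\lambda)r^2\varepsilon+\eta_k .$$
Since $|x_0-\bar x_0|\le\varepsilon/m$, it follows that
$$|x_k-\bar x_k|\le(1+4/\lambda)\frac\varepsilon m+\sum_{i<k}\eta_i .\tag{A.8}$$
By induction, (A.7), (A.8) and $\|\bar x_k\|\le2S$ give $\|D(y_k)\|\le7S$ for $k\le k_*$. Thus $\eta=\sum_{i<k_*}\eta_i$ satisfies $\|\eta\|\le7S(\lambda\Theta)^{-2}$.

**Step 3: locality.** Let $t=C\sqrt{\log\lambda}$ with a sufficiently large constant. Let $\mathcal E$ be the event on which all of the following hold:

- $\eta\le\nu S/4$;
- $|\bar x_k|\le(1+r)S+t/\sqrt m$ for all $k\le k_*$;
- each $rG_k$, and the Gaussian part of each query within each call of $\mathsf S_r$, has norm at most $Cr(\sqrt d+t)$.

The last two items comprise at most $\lambda^{n^4}$ conditions. Markov's inequality, Lemma 6.1, and Gaussian concentration with the noise weights of Proposition 5.3 give $\mathbb P(\mathcal E^c)\le C(\lambda\Theta)^{-4}$.

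On $\mathcal E$, (A.8) and Lemma 3.3 show that, for large $\lambda_0$, all queries and $x_{k_*}$ have norm at most
$$\varrho_0=(1+\nu)(S+\varepsilon/m)+2t/\sqrt m .$$
Since $\Theta\ge2$, the ratio $\log\lambda/\log\Theta$ is bounded in terms of $\nu$. Hence $\varrho_0\le\varrho$ for a suitable $C_\nu$.

By induction over the instructions, the runs with $\tilde g$ and with $-\mathcal R\phi$ coincide on $\mathcal E$. On this event the truncation is inactive, so the network outputs $x_{k_*}$.

**Step 4: the error.** The output always has norm at most $C\varrho_0\le CS\sqrt{\log\lambda}$. By Lemma 6.1, $(\mathbb E|\bar x_{k_*}|^4)^{1/4}\le CS$. Using (A.8) on $\mathcal E$ and Hölder's inequality on $\mathcal E^c$, we obtain
$$\begin{aligned}\mathcal W_2(\mu^\Psi,\mu_\infty)&\le\Big(1+\frac4\lambda\Big)\frac\varepsilon m+\|\eta\|+CS\sqrt{\log\lambda}\;\mathbb P(\mathcal E^c)^{1/4}+\frac S{\lambda\Theta}\\&\le\Big(1+\frac{C\sqrt{\log\lambda}}\lambda\Big)\frac\varepsilon m .\end{aligned}$$
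For large $\lambda_0$ this is at most $(1+\nu)\varepsilon/m$. ∎

*Proof of Proposition 6.2.* For (1) and (2), take $\mathcal R\phi(x)=-mx$ and $x_0=0$. It suffices to find two compatible targets whose distance is at least twice the claimed bound.

(1) Take $V_\pm(x)=\frac m2|x\mp\frac\varepsilon me_1|^2$. The two targets are translates at distance $2\varepsilon/m$.

(2) Take $V_0(x)=\frac m2|x|^2$ and $V_1(x)=V_0(x)+\frac{M-m}2(|x|-\varrho)_+^2$. Both satisfy Assumption 1.1, and they agree on the ball. Let $S=\sqrt{d/m}$ and $S_1$ be the root mean square norms of the two targets.

Integration by parts for $V_1$ gives $S_1\le S$ and
$$S^2-S_1^2\ge(\kappa-1)S_1(S_1-\varrho).$$
Either $S-S_1\ge\tau S/2$, or the right side is at least $(\kappa-1)\tau S^2/4$. In the latter case $S-S_1\ge(\kappa-1)\tau S/8$. The distance between the targets is at least $S-S_1$.

(3) Take $V(x)=\frac m2|x-x^*|^2$ with $x^*=m^{-1/2}(1,\dots,1)$. Blocks with $P$ nonzero parameters in total write to at most $P$ coordinates. All other output coordinates have mean zero, so $\mathcal W_2^2\ge(d-P)/m$. ∎

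## B Standard results for FCNNs

The next lemma uses a tree of polygonal norms, following Ben-Tal and Nemirovski [2].

**Lemma B.1.** Let $b>0$. Two residual blocks with $O(d)$ parameters, using one spare coordinate that is initially zero, realize a map that fixes every $v$ with $|v|\le b$ and whose values have norm $O(b)$. The implied constants are absolute.

*Proof.* For $k\ge2$, the function
$$(a_1,a_2)\mapsto\sum_{i=0}^{k-1}|a_1\cos(i\pi/k)+a_2\sin(i\pi/k)|$$
is a norm whose unit ball is a regular $2k$-gon. After rescaling, it lies between the Euclidean norm and $1/\cos(\pi/(2k))$ times the Euclidean norm. It is realized by one hidden layer with $2k$ neurons.

Pad $d$ to a power of two, and combine the coordinates along a binary tree, using $k=j+1$ at height $j$. This gives an FCNN with $O(\sum_jd\,2^{-j}j^2)=O(d)$ parameters. Its realization $\mathfrak n$ satisfies
$$|v|\le\mathfrak n(v)\le c_0|v|,\qquad c_0=\prod_{k\ge2}\frac1{\cos(\pi/(2k))}<\infty .$$

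The first block writes $t=\sigma((c_0+1)b-\mathfrak n(v))$ into the spare coordinate. The second maps each $v_i$ to $v_i-\sigma(v_i-t)+\sigma(-v_i-t)$, which clips it to $[-t,t]$.

If $|v|\le b$, then $t\ge b$ and nothing changes. If $|v|\ge(c_0+1)b$, then $t=0$ and the result is zero. In all cases the norm does not increase. ∎
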